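# Statistical Inference with Calibrated M-Estimators under Unknown Policies and Vanishing Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Janson and Murphy (2021) proved that M-estimators with square-root importance weights are uniformly asymptotically normal on contextual bandit data. Their theorem needs known action probabilities, bounded importance ratios and i.i.d. contexts. In this work we construct an estimator that needs none of the three and is uniformly asymptotically normal for any linear target. Its weights come from forecasts of the curvature and the score variance that are calibrated but need not be accurate. For likelihoods and homoskedastic least squares, it is asymptotically at least as precise as an oracle that stabilizes each round with the true conditional moments. Exploration may decay at any rate slower than $(\log T)^3/T$ in generalized linear models and Huber regression, and slower than $(\log T)^{3/2}/\sqrt T$ in nonlinear regression. Up to the logarithms, neither rate can be improved while keeping this precision, even if the policy is known.

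## 1 Introduction

Data collected by a bandit or reinforcement learning algorithm are often reused to learn how outcomes depend on contexts and actions. Each action depends on earlier outcomes, so the information in such data is random, and ordinary Wald intervals can undercover.

Zhang, Janson and Murphy (2021), henceforth ZJM, gave a general remedy for well-specified M-estimators. They weight each observation by $\sqrt{\pi^{\rm sta}_t/\pi_t}$, where $\pi_t$ is the probability of the chosen action and $\pi^{\rm sta}_t$ is a pre-specified stabilizing policy. Their theorem leaves four problems open.

- The probabilities $\pi_t$ must be known, and deterministic policies are essentially excluded.
- The ratios $\pi_t^{\rm sta}/\pi_t$ must be bounded. ZJM allow ratios of order $o(T)$ for least squares, and conjecture that similar results hold more generally.
- Contexts must be i.i.d. ZJM ask whether adaptive weighting can work in Markov decision processes (MDPs).
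- A single coefficient is covered only by projecting a joint region, which is conservative.

In this work we address all four with one estimator. **Variance-stabilizing weights need only be right on average in finitely many directions, and a forecaster can enforce this against any policy.** Theorem 1 proves uniform asymptotic normality. Theorem 2 compares the estimator with the oracle, and Corollary 1 compares it with the estimator of ZJM. Theorem 3 shows that our exploration requirement is necessary for oracle precision, up to logarithms. It also shows that the $o(T)$ rate of ZJM does not extend to general smooth criteria.

## 2 Problem Formulation

In round $t=1,\dots,T$ we observe a context $X_t$, an action $A_t$ and an outcome $Y_t$. Let $\mathcal F_t$ be the history, and write $E_t=E[\,\cdot\mid\mathcal F_{t-1}]$. Both $X_t$ and $A_t$ may depend on the history in an unknown way.

The criterion is $m_{\theta,t}=m_\theta(Y_t,X_t,A_t)$ for $\theta\in\Theta\subset\mathbb R^d$, with $d$ fixed. A round may also be a block of consecutive decisions, in which case $m_{\theta,t}$ is summed over the block.

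Let $\psi_t(\theta)=\dot m_{\theta,t}$ be the score, and write $u^{\otimes2}=uu^\top$. The analyst also specifies observable symmetric matrices $h_t(\theta)$ and $v_t(\theta)$. The usual choices are $-\ddot m_{\theta,t}$ and $\psi_t(\theta)^{\otimes2}$. For the true parameter $\theta^*$, define the unobserved quantities
$$D_t(\theta)=E_t[m_{\theta^*,t}-m_{\theta,t}],\qquad H_t=E_th_t(\theta^*),\qquad V_t=E_t\psi_t(\theta^*)^{\otimes2}.$$
They are random and need not converge.

The target is $\beta^*=C\theta^*$, where $C$ is $k\times d$, $k\le d$, and the singular values of $C$ lie in $[1/K,K]$ for a constant $K\ge1$. We use $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|u\|_V^2=u^\top Vu$.

## 3 Calibrated M-Estimators

### 3.1 Intuition for Calibrated Weights

For positive definite $H$ and $V$, let
$$\Gamma(H,V)=(CH^{-1}VH^{-1}C^\top)^{-1/2},\qquad \Gamma_t^*=\Gamma(H_t,V_t).$$
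An oracle would multiply the score in round $t$ by $W_t^*=\Gamma_t^*CH_t^{-1}$. This weight satisfies
$$W_t^*V_tW_t^{*\top}=I_k,\qquad W_t^*H_t=\Gamma_t^*C.$$
The first identity fixes the variance. The second removes the nuisance directions. Over $n$ rounds, the resulting confidence ellipsoid is a translate of
$$\{u:n\|\Gamma^*u\|^2\le\chi^2_{k,1-\alpha}\},\qquad \Gamma^*=n^{-1}\textstyle\sum_t\Gamma_t^*. \tag{1}$$
We call $\Gamma^*$ the *oracle precision*.

We cannot estimate $(H_t,V_t)$, since an unknown policy may change it in every round. But the two identities are needed only after summing over $t$. Suppose $W_t$ is computed from a forecast $(\hat H_t,\hat V_t)$. It is then enough to keep the observable sums
$$\textstyle\sum_tW_t(v_t-\hat V_t)W_t^\top\qquad\text{and}\qquad\sum_tW_t(h_t-\hat H_t)$$
small. We choose each forecast so that, whatever the truth is, the expected next error does not point in the direction of the accumulated error.

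Three further sums control precision. When exploration is very weak, the oracle may gain most of its precision in a set of rounds too small to calibrate on. We enlarge the weights in such rounds by a factor $s_t$, at a negligible cost in variance.

### 3.2 Construction of the Estimator

The construction uses the bounds $K$, $\rho=\rho_T\ge1$ and $r=r_T\in(0,1]$ from Section 3.3. Set
$$\tau=\frac{\rho\log^3T}{Tr^2},\quad \eta=\tau^{1/6},\quad t_0=\lceil\eta T\rceil,\quad n=T-t_0,\quad \delta=\frac1\eta\sqrt{\frac{\rho\log T}{T}},\quad N=\frac{\eta^2n}{\log^{3/2}T}.$$
Sums without limits, including the one in (1), run over $t_0<t\le T$. The matrix $C$ may be $\mathcal F_{t_0}$-measurable.

**Step 1: pilot estimates.** Given a finite set of parameters, start from the uniform distribution and update by
$$\mu_{t+1}(\theta)=\mu_t(\theta)\Big[1+\sum_{\theta'}\mu_t(\theta')\operatorname{clip}\Big(\frac{m_{\theta,t}-m_{\theta',t}}{4K}\Big)\Big], \tag{2}$$
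where clip truncates to $[-\frac12,\frac12]$. Since clip is odd, $\mu_{t+1}$ is again a probability vector.

Run (2) for $t\le t_0$ on a minimal $T^{-1/2}$-net of $\Theta$. Let $\bar\theta$ be the average of the means of $\mu_1,\dots,\mu_{t_0}$. If the closed ball $B(\bar\theta,\delta)$ is not contained in $\Theta$, report $\hat\beta=0$ and $\hat\Gamma=0$.

Otherwise restart (2) in round $t_0+1$ on a minimal $T^{-1/2}$-net of that ball. Let $\tilde\theta_t$ be the mean of $\mu_t$, and put
$$z_t=(h_t,v_t)=\big(h_t(\tilde\theta_t),v_t(\tilde\theta_t)\big).$$

**Step 2: weights.** Forecasts lie in the following compact convex set of symmetric pairs:
$$\mathcal K=\{(H,V):\ I/(2\rho)\preceq V\preceq2KI,\ \ V/(4K)\preceq H\preceq4KV\}.$$
Let $\check p_t\in\mathcal K$ be any $\mathcal F_{t-1}$-measurable guess of $(H_t,V_t)$. The default is the projection onto $\mathcal K$ of the average of $z_{t_0+1},\dots,z_{t-1}$, with $\check p_{t_0+1}=(I,I)$.

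A *candidate* consists of $p=(H,V)\in\mathcal K$ and $s\in[1,\sqrt\rho]$. For each candidate define
$$\lambda=\frac{(s-1)^2}{128K^8\rho},\quad H_+=H+\lambda I,\quad V_+=V+\lambda I,\quad \Gamma=\Gamma(H_+,V_+),\quad W=s\Gamma CH_+^{-1},$$
$$J=(CH_+^{-1}C^\top)^{-1},\quad U=H_+^{-1}C^\top J,\quad \Lambda(X)=\int_0^\infty e^{-u\Gamma}Xe^{-u\Gamma}du,\quad R(x)=\Lambda(U^\top xU).$$
Forecast errors are recorded through the linear map
$$F(x,y)=\Big(Wx,\ \ \frac{WyW^\top}{\sqrt\rho},\ \ \langle p-\check p_t,(x,y)\rangle,\ \ \frac{NR(x)}{\sqrt\rho},\ \ \frac{NR(y)}{\sqrt\rho}\Big).$$
For $G\succ0$, let $|\cdot|_G$ be the Hilbert norm that uses the Frobenius norm on the first three components and $\|G^{-1/2}XG^{-1/2}\|$ on each of the last two.

Start from $S_{t_0}=0$ and $G_{t_0}=n\rho^{-1/2}I_k$. In round $t$, choose a candidate that satisfies
$$\langle S_{t-1},F(q-p)\rangle_{G_{t-1}}\le0\ \ \text{for all }q\in\mathcal K,\qquad s=\sqrt\rho\wedge\big(1\vee N\operatorname{tr}(G_{t-1}^{-1}\Gamma)\big). \tag{3}$$
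Such a candidate always exists (Appendix A.1). Call it $p_t=(\hat H_t,\hat V_t)$ and $s_t$, and give the derived quantities the subscript $t$. Then update
$$S_t=S_{t-1}+F_t(z_t-p_t),\qquad G_t=G_{t-1}+s_t\Gamma_t.$$

**Step 3: estimate.** The calibrated M-estimator is the one-step estimator
$$\hat\beta=C\bar\theta+(n\hat\Gamma)^{-1}\sum W_t\{\psi_t(\tilde\theta_t)+h_t\cdot(\tilde\theta_t-\bar\theta)\},\qquad \hat\Gamma=\frac1n\sum s_t\Gamma_t.$$
All three steps use only the logged data. They involve no action probabilities and no randomization.

### 3.3 Asymptotic Normality and Confidence Regions

The following conditions hold almost surely, for all $t$ and simultaneously in $\theta$. Write $\Delta=\theta-\theta^*$. Section 5 derives them from standard assumptions.

**Condition 1 (Bounded Parameter Space).** $B(\theta^*,r)\subset\Theta\subset B(0,K)$.

**Condition 2 (Maximizing Solution and Exploration).** For all $\theta\in\Theta$,
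$$\|\Delta\|^2/\rho\le D_t(\theta)\le K\|\Delta\|^2,\qquad E_t(m_{\theta,t}-m_{\theta^*,t})^2\le KD_t(\theta).$$
Also, $I/\rho\preceq V_t\preceq KI$ and $V_t/K\preceq H_t\preceq KV_t$.

Here $1/\rho$ bounds the information per round in the least explored direction. This information may come from randomized actions, diverse contexts or state transitions.

**Condition 3 (Moments).** If $\|\Delta\|\le r$, then $E_t[Z^2]\preceq KV_t$ for each $Z\in\{h_t(\theta),v_t(\theta),\psi_t(\theta^*)^{\otimes2}\}$.

**Condition 4 (Local Smoothness).** If $\|\Delta\|\le r$, then $\|\Delta\|_{V_t}^2\le KD_t(\theta)$. Moreover, with $\varepsilon=K(\|\Delta\|/r+1/T)$,
$$\pm(E_th_t(\theta)-H_t)\preceq\varepsilon V_t,\qquad \pm(E_tv_t(\theta)-V_t)\preceq\varepsilon V_t,$$
$$E_t(\psi_t(\theta)-\psi_t(\theta^*))^{\otimes2}\preceq\varepsilon V_t,\qquad \|E_t\psi_t(\theta)+H_t\Delta\|_{V_t^{-1}}\le\varepsilon\|\Delta\|_{V_t}.$$

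Taking $\Delta=0$ gives $E_t\psi_t(\theta^*)=0$. The radius $r$ measures how far $\theta$ can move before the information changes by a constant factor. It is constant for generalized linear models, and can be of order $\rho^{-1/2}$ in nonlinear regression.

**Condition 5 (Exploration Rate).** $\rho\log^3T/(Tr^2)\to0$.

Let $\mathbf P_T$ be the class of all data laws, over environments and algorithms, that satisfy Conditions 1–4.

**Theorem 1 (Uniform Asymptotic Normality of Calibrated M-Estimators).** *Under Conditions 1–5,*
$$\sqrt n\,\hat\Gamma(\hat\beta-\beta^*)\xrightarrow{D}\mathcal N(0,I_k)\quad\text{uniformly over }\mathbf P_T.$$
*Moreover, $\hat\Gamma\succeq c\rho^{-1/2}I_k$ with probability tending to one uniformly, where $c=c(K,d)>0$.*

Hence the region $\{\beta:n\|\hat\Gamma(\hat\beta-\beta)\|^2\le\chi^2_{k,1-\alpha}\}$ has coverage tending to exactly $1-\alpha$, uniformly over $\mathbf P_T$. Its diameter is $O_p(\sqrt{\rho/T})$, with no logarithmic factor. For $k=1$ it is an ordinary Wald interval, so no projection is needed.

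### 3.4 Precision of the Confidence Regions

**Theorem 2 (Oracle Precision).** *Assume Conditions 1–5. The following hold along any sequence of laws in $\mathbf P_T$.*

*(a) Suppose $V_t=\sigma^2H_t$ for all $t$, where $\sigma^2$ is nonrandom and possibly unknown. Then*
$$\hat\Gamma\succeq(1-o_p(1))\,\Gamma^*.$$

*(b) Suppose $V_t\succeq cI$ for a constant $c>0$, and $n^{-1}\sum\|\check p_t-(H_t,V_t)\|^2=o_p(1)$. Then $\hat\Gamma-\Gamma^*=o_p(1)$. The default guess meets this requirement if $n^{-1}\sum\|(H_t,V_t)-(H,V)\|^2=o_p(1)$ for a fixed pair $(H,V)$.*

Part (a) covers likelihoods and homoskedastic least squares. It compares two random matrices on the same realized path, and it holds however erratically the policy behaves. Its benchmark does not involve the supplied bounds, except through $t_0$. Conservative values of $K$, $\rho$ and $r$ may therefore be used, as long as Condition 5 holds.

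Part (b) allows heteroskedasticity. If the design converges and $C$ is fixed, it shows that $\sqrt T(\hat\beta-\beta^*)$ has the classical limit $\mathcal N(0,CH^{-1}VH^{-1}C^\top)$.

**Corollary 1 (Comparison with Square-Root Importance Weights).** *Consider the setting of ZJM with a time-invariant stabilizing policy, as covered by Proposition 1(a) below. Suppose that*
$$E[\dot m_{\theta^*}^{\otimes2}\mid X,A]=-\sigma^2E[\ddot m_{\theta^*}\mid X,A].$$
*Let $\Sigma$ be the score covariance under the stabilizing policy. Let $C$ be a consistent $\mathcal F_{t_0}$-measurable estimate of $\Sigma^{1/2}$. Then the volume of our region for $\theta^*$ is at most $1+o_p(1)$ times the volume of the ZJM ellipsoid.*

### 3.5 Need for Exploration

Let $2\le\rho_0\le T$ and $\rho_0^{-1/2}\le r_0\le1$, and put $\kappa=1/(r_0\sqrt{\rho_0})$. Consider two arms with $\mathcal N(f_\theta(a),1)$ outcomes, where
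$$f_\theta(1)=\theta_1+\kappa\theta_2^2/2,\qquad f_\theta(2)=\theta_2,\qquad \theta^*\in[-1,1]^2\subset\Theta=(-2,2)^2.$$
In each round, arm 2 is played independently with known probability $1/\rho_0$.

**Theorem 3 (Lower Bound).** *Least squares in this model satisfies Conditions 1–4 with $V_t=H_t$, an absolute constant $K$, $\rho\asymp\rho_0$ and $r\asymp r_0$. Fix $\alpha\le1/4$.*

*(a) Take any interval for $\theta_1^*$, or any convex region for $\theta^*$, with uniform asymptotic coverage at least $1-\alpha$. At $\theta^*=0$, with probability at least $0.15-o(1)$, its length or area is at least $c_\alpha\sqrt{\rho/(Tr^2)}$ times that of the oracle region (1).*

*(b) Suppose $\kappa=1$, $\rho_0/\sqrt T\to\infty$ and $\rho_0/T\to0$. Then the uniform normality conclusion of ZJM's Theorem 1 fails for their estimator with the uniform stabilizing policy.*

Thus oracle precision is attainable when $\rho\log^3T\ll Tr^2$, and in general it is unattainable when $\rho\gg Tr^2$.

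For constant $r$ there is a simpler obstruction. If $\rho_0\ge T$, arm 2 is never played with probability at least $1/4$, and $\theta_2^*$ cannot be estimated consistently.

## 4 Related Work

Stabilizing martingale increments by their conditional variance is the approach of Luedtke and van der Laan (2016), Hadad et al. (2021) and Bibaut et al. (2021). Apart from ZJM, the closest work is Lin, Khamaru and Wainwright (2025). Our oracle weights are the M-estimation analogue of their matrix and directional weights. They need known or consistently estimated selection probabilities. In generalized linear models they allow these to decay as $t^{-\gamma}$ for $\gamma<1/2$, whereas Theorem 1 allows every $\gamma<1$. They also handle a nonparametric nuisance, which we do not.

Three recent papers allow misspecification, assuming i.i.d. contexts and known propensities.

- Leiner, Dunn and Ramdas (2025) require probabilities bounded away from zero and consistent conditional variance estimates.
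- Leiner et al. (2026) allow importance ratios of order $T^{1/3}$ when a suitable variance estimator is given. They construct one for ratios of order $T^{1/8}$, under an entropy bound on the policy class.
- Guo and Xu (2026) allow decaying probabilities, provided the scaled inverse propensities converge.

These papers treat more general estimands than ours. For the well-specified models of Section 5, our results remove the requirements just listed.

For unknown policies, classical estimators are normal when the design is stable (Lai and Wei, 1982; Shen et al., 2026). Deshpande et al. (2018), Khamaru et al. (2025) and Ying, Khamaru and Zhang (2023) dispense with stability in linear models with constant noise variance. They do not need exploration in every round, but their precision guarantees can lose logarithmic factors. Ying et al. list nonlinear models as an open problem.

Several of our tools are borrowed.

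- The inequality in (3) is defensive forecasting (Vovk, Takemura and Shafer, 2005). It is closely related to Blackwell (1956), Foster and Vohra (1998) and Kakade and Foster (2008).
- The third component of $F$ follows the "calibeating" idea of Foster and Hart (2023).
- Update (2) is a variant of the Prod algorithm (Cesa-Bianchi, Mansour and Stoltz, 2007), with truncation in the spirit of Catoni (2012).
- Lemma 3 uses the determinant argument of Lai and Wei (1982).
- The curvature obstruction behind Theorem 3 is familiar from work on weak identification (Antoine and Renault, 2012; Andrews and Mikusheva, 2016).

Our contribution is to build weights from calibrated forecasts and to show that they attain oracle precision down to the exploration threshold.

## 5 Examples

In this section a round consists of a fixed number $L$ of decisions. Given the past and the current pair $(X,A)$, the law of the outcome depends only on $(X,A)$. Let $\nu_t$ be the expected occupation measure of $(X,A)$ in round $t$, given $\mathcal F_{t-1}$. We assume that $\Theta$ is bounded and contains a ball of fixed radius around $\theta^*$. All constants are uniform over the laws considered.

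**Proposition 1.** *Conditions 1–4 hold for large $T$ in each of the following settings.*

*(a) **Smooth criteria.** Suppose $c\nu\le\nu_t\le\nu/c$ for a nonrandom law $\nu$, and assume the following.*

- *$\theta^*$ maximizes $E[m_\theta\mid X,A]$, and $E[\dot m_{\theta^*}\mid X,A]=0$.*
- *The Lipschitz constant of $m_\theta$ on $\Theta$, and its third derivatives on a fixed ball around $\theta^*$, have an envelope with bounded second moment under $\nu$.*
- *$\dot m_{\theta^*}$ and $\ddot m_{\theta^*}$ have bounded fourth moments under $\nu$.*
- *Under $\nu$, the maximum is well separated, and the score covariance and negative expected Hessian are at least $cI$.*

*Then one may take $\rho=O(1)$, $r=T^{-1/4}$, $h_t(\theta)=-\ddot m_{\theta,t}$ and $v_t(\theta)=\psi_t(\theta)^{\otimes2}1\{\|\psi_t(\theta)\|^2\le T\}$.*

*(b) **Index models.** Let $m_\theta=\ell(Y,\phi^\top\theta)$, where $\phi=\phi(X,A)$ is bounded and $\nu_t(\phi^{\otimes2})\succeq I/\rho_0$. Assume the following on a bounded interval that contains all values of the index.*

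- *$\ell'$ is Lipschitz in the index, with bounded almost-everywhere derivative $\ell''$.*
- *The map $u\mapsto-E[\ell''(Y,u)\mid X,A]$ is Lipschitz and at least $c$.*
- *Given $(X,A)$, the variable $\ell'(Y,\phi^\top\theta^*)$ has mean zero, variance at least $c$ and bounded fourth moment.*
- *Either $L=1$ or $\ell'$ is bounded.*

*Then one may take $\rho\asymp\rho_0$ and $r\asymp1$. Here $h_t(\theta)$ and $v_t(\theta)$ are the sums of $-\ell''\phi^{\otimes2}$ and $(\ell')^2\phi^{\otimes2}$ over the round.*

*(c) **Nonlinear least squares.** Let $L=1$, let $\Theta$ be convex, and let $m_\theta=-(Y-f_\theta(X,A))^2/2$. Assume the following.*

- *$\nabla f_\theta$ is bounded and $\|\nabla^2f_\theta\|_{\rm op}\le\kappa$.*
- *$E_t(f_\theta-f_{\theta^*})^2\ge\|\Delta\|^2/\rho_0$.*
- *Given $(X,A)$, the error has mean zero, variance at least $c$ and bounded fourth moment.*

*Then one may take $\rho\asymp\rho_0$, $r\asymp1\wedge(\kappa\sqrt{\rho_0})^{-1}$, $h_t(\theta)=(\nabla f_\theta)^{\otimes2}$ and $v_t(\theta)=\psi_t(\theta)^{\otimes2}$.*

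With $L=1$, part (a) contains the setting of ZJM's Theorem 1 for every time-invariant stabilizing policy, including their default. Here $\nu$ is the law of $(X,A)$ under that policy, and we read their neighborhoods of $\theta^*$ as having a uniform radius.

Part (a) also covers finite communicating MDPs with unknown transitions, under any unknown adaptive policy whose action probabilities are bounded below. Take $L$ to be the number of states and $\nu$ to be uniform. Each state–action pair is then visited within a round with probability bounded below.

Part (b) covers linear, logistic and Poisson regression, including models with an unknown variance function. It also covers Huber regression when the errors have symmetric densities that are bounded above and locally bounded below. The Huber loss does not satisfy the differentiability condition of ZJM.

## 6 Discussion

**Immediate questions.** A factor of $\log^3T$ separates Condition 5 from the lower bound, and we do not know whether any of it is needed. The estimator requires a net of the parameter space and one fixed point per round. We have not shown that these can be computed efficiently, and we have not studied finite-sample performance.

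**Scope of the assumptions.** Condition 2 asks for some exploration in every round or block. ZJM also allow time-varying stabilizing policies that explore only on average over the whole horizon. Our theorem does not cover all such designs. The analyst must also supply valid bounds $K$, $\rho$ and $r$.

# Appendix

## A Asymptotic Results

### A.1 Definitions and Conventions

To prove a uniform statement, it suffices to prove it along an arbitrary sequence of laws in $\mathbf P_T$. We fix such a sequence and take $T$ large. In Appendices A and B, $\lesssim$ hides constants that depend only on $K$ and $d$. For matrices it refers to the order $\preceq$.

Put $\epsilon=K(2\delta/r+1/T)$. Condition 5 gives $n/T\to1$, $\rho/n\to0$, $\delta/r\to0$, and
$$\epsilon\sqrt{\log T}\to0,\qquad \frac{N\log T}{n}\to0,\qquad \frac{\sqrt{\rho n}}{N}\lesssim\eta\to0,\qquad \frac{\delta N\log T}{\sqrt{\rho n}}\le\eta\to0. \tag{4}$$

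We use the martingale central limit theorem of Dvoretzky (1972), together with the Cramér–Wold device, in the following form. If a martingale difference array $\xi_t\in\mathbb R^k$ satisfies $\sum E_t\xi_t^{\otimes2}\to I_k$ and $\sum E_t\|\xi_t\|^4\to0$ in probability, then $\sum\xi_t\xrightarrow{D}\mathcal N(0,I_k)$.

**Existence in (3).** Let $g(p,s)$ be the gradient of the linear function $q\mapsto\langle S_{t-1},F(q)\rangle_{G_{t-1}}$. Send $p$ to the projection of $p+g(p,s)$ onto $\mathcal K$, and send $s$ to the right side of its equation in (3). This defines a continuous map of $\mathcal K\times[1,\sqrt\rho]$ into itself.

Brouwer's theorem gives a fixed point. By the characterization of projections, it satisfies $\langle g,q-p\rangle\le0$ for all $q\in\mathcal K$, which is (3). The solution set is compact and has a closed graph in the inputs, so the lexicographically smallest solution is $\mathcal F_{t-1}$-measurable.

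### A.2 Consistency of the Pilots

Both nets have log-cardinality $\lesssim\log T$. The first contains a point $\theta^\circ$ with $D_t(\theta^\circ)\le K/T$ for all $t$. By Jensen's inequality, Condition 2 and Lemma 1 below,
$$E\|\bar\theta-\theta^*\|^2\le\frac\rho{t_0}E\sum_{t\le t_0}\mu_t(D_t)\lesssim\frac{\rho\log T}{t_0}.$$
Hence the event $\mathcal E=\{\|\bar\theta-\theta^*\|\le\delta\}$ has probability $1-O(\eta)$.

From now on we condition on $\mathcal E$. This leaves $E_t$ unchanged for $t>t_0$, because $\mathcal E\in\mathcal F_{t_0}$.

On $\mathcal E$, the second net lies in $B(\theta^*,2\delta)\subset B(\theta^*,r)$ and contains a point within $T^{-1/2}$ of $\theta^*$. Put $\Delta_t=\tilde\theta_t-\theta^*$. Jensen's inequality, Condition 4 and Lemma 1 give
$$\|\Delta_t\|\le2\delta,\qquad E\sum\|\Delta_t\|_{V_t}^2\le K\,E\sum\mu_t(D_t)\lesssim\log T. \tag{5}$$

Let $q_t=E_tz_t=(\tilde H_t,\tilde V_t)$. By Condition 4,
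$$\pm(\tilde H_t-H_t)\preceq\epsilon V_t,\qquad \pm(\tilde V_t-V_t)\preceq\epsilon V_t. \tag{6}$$
Once $\epsilon\le1/(2K)$, this gives $\frac12V_t\preceq\tilde V_t\preceq\frac32V_t$ and $\frac1{2K}V_t\preceq\tilde H_t\preceq\frac{3K}2V_t$. Therefore $q_t\in\mathcal K$.

### A.3 Asymptotic Normality

#### A.3.1 Main Argument

Define
$$a_t=\operatorname{tr}(W_tV_tW_t^\top),\qquad Q=\sum F_t(q_t-p_t),\qquad \mathcal B=\{t:s_t>1\}.$$
Lemmas 2–4 below show that $\|W_t\|^2\lesssim\rho$ and
$$\sum_{t\in\mathcal B}s_t^2\lesssim N\log T,\qquad E\sum a_t+E|S_T|_{G_T}^2+E|Q|_{G_T}^2\lesssim n. \tag{7}$$
Lemma 2 also gives $\hat\Gamma\gtrsim\rho^{-1/2}I$ and $n\hat\Gamma C=\sum W_t(\hat H_t+\lambda_tI)$.

Write $\psi_t^*=\psi_t(\theta^*)$ and $e_t=\psi_t(\tilde\theta_t)-\psi_t^*+h_t\Delta_t$. Then
$$n\hat\Gamma(\hat\beta-\beta^*)=\sum W_t\psi_t^*+\sum W_te_t+\sum W_t(\hat H_t+\lambda_tI-h_t)(\bar\theta-\theta^*). \tag{8}$$
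We show that the first sum divided by $\sqrt n$ is asymptotically standard normal, and that the other two are $o_p(\sqrt n)$. This proves Theorem 1.

#### A.3.2 The Leading Term

The terms $W_t\psi_t^*$ are martingale differences. The matrix $W_t\hat V_tW_t^\top$ equals $I$ when $t\notin\mathcal B$. Otherwise it lies between $0$ and $s_t^2I$. By (6), (7) and the second component of $Q$,
$$\frac1n\sum W_tV_tW_t^\top=I+O\Big(\frac{N\log T}n\Big)+O_p\Big(\sqrt{\frac\rho n}\Big)+O_p(\epsilon)=I+o_p(1).$$
By Condition 3,
$$E_t\|W_t\psi_t^*\|^4\le\|W_t\|^2\operatorname{tr}\big(W_tE_t[(\psi_t^{*\otimes2})^2]W_t^\top\big)\lesssim\rho a_t.$$
So $n^{-2}\sum E_t\|W_t\psi_t^*\|^4=O_p(\rho/n)=o_p(1)$, and the central limit theorem applies.

#### A.3.3 The Remainders

We have $E_te_t=(E_t\psi_t(\tilde\theta_t)+H_t\Delta_t)+(\tilde H_t-H_t)\Delta_t$. Condition 4 and (6) give $\|E_te_t\|_{V_t^{-1}}\le2\epsilon\|\Delta_t\|_{V_t}$. By Cauchy–Schwarz, (4), (5) and (7),
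$$E\Big\|\sum W_tE_te_t\Big\|\le2\epsilon\,E\sum\sqrt{a_t}\,\|\Delta_t\|_{V_t}\lesssim\epsilon\sqrt{n\log T}=o(\sqrt n).$$

Conditions 3 and 4 also give $E_t\|W_te_t\|^2\le(2\epsilon+8K\delta^2)a_t$. The martingale $\sum W_t(e_t-E_te_t)$ therefore has second moment $o(n)$. This handles the second sum in (8).

The first component of $S_T$ is $\sum W_t(h_t-\hat H_t)$, which is $O_p(\sqrt n)$. Also $\lambda_t=0$ outside $\mathcal B$, and $\lambda_t\|W_t\|\lesssim s_t^2/\sqrt\rho$. The third sum in (8) is thus
$$O_p(\delta\sqrt n)+O(\delta N\log T/\sqrt\rho)=o_p(\sqrt n).\qquad\blacksquare$$

### A.4 Lemmas

**Lemma 1 (Aggregation).** *Run (2) over consecutive rounds on a finite set $\mathcal G\subset\Theta$ of nonrandom size. Suppose that $\mathcal G$ and a point $\theta^\circ\in\mathcal G$ are determined before the first of these rounds. Then, summing over these rounds,*
$$E\sum_t\mu_t(D_t)\le8K\log|\mathcal G|+3E\sum_tD_t(\theta^\circ).$$

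*Proof.* For every real $x$, we have $\log(1+\operatorname{clip}x)\ge x-x^2$. This is standard for $|x|\le\frac12$. Outside that range it follows from $\log\frac32\ge\frac14$ and $\log\frac12\ge-\frac34$.

Take $x=(m_{\theta^\circ,t}-m_{\theta',t})/(4K)$. Condition 2 gives
$$E_tx=\frac{D_t(\theta')-D_t(\theta^\circ)}{4K},\qquad E_tx^2\le\frac{D_t(\theta')+D_t(\theta^\circ)}{8K}.$$
By concavity of the logarithm,
$$E_t\log\frac{\mu_{t+1}(\theta^\circ)}{\mu_t(\theta^\circ)}\ge\frac{\mu_t(D_t)-3D_t(\theta^\circ)}{8K}.$$
The logarithms telescope to at most $\log|\mathcal G|$. ∎

The map $\Lambda$ preserves the order $\preceq$ and inverts $Z\mapsto\Gamma Z+Z\Gamma$. In an eigenbasis of $\Gamma$ with eigenvalues $\gamma_i$, it divides entry $(i,j)$ by $\gamma_i+\gamma_j$. In particular, $\Lambda(\Gamma^2)=\Gamma/2$.

**Lemma 2 (Deterministic Bounds).** *For every candidate, with $B=U^\top V_+U$, the following hold.*

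1. *$WH_+=s\Gamma C$, $WV_+W^\top=s^2I$ and $\|W\|^2\lesssim\rho$.*
2. *$CU=I$, $U^\top H_+U=J$ and $\Gamma^2=JB^{-1}J$.*
3. *$J\preceq4K\Gamma^2$, $B\preceq16K^2\Gamma^2$ and $\rho^{-1/2}I\lesssim\Gamma\lesssim I$.*
4. *If $N\operatorname{tr}(G^{-1}\Gamma)\le s$, then $|F(x,y)|_G\lesssim\|Wx\|+\|Wy\|+\|x\|+\|y\|$.*

*Proof.* The identities follow by substitution. The bound on $W$ holds because $V_+\succeq(\frac1{2\rho}+\lambda)I\gtrsim(s^2/\rho)I$.

For part 3, the inequalities $V_+/(4K)\preceq H_+\preceq4KV_+$ give $J/(4K)\preceq B\preceq4KJ$. Hence $J/(4K)\preceq\Gamma^2\preceq4KJ$. Also $I/\rho\lesssim H_+\lesssim I$, so $I/\rho\lesssim J\lesssim I$.

For part 4, the first three components are bounded using $\|W\|\lesssim\sqrt\rho$ and the boundedness of $\mathcal K$. For the last two, note that $\gamma_i+\gamma_j\ge\sqrt{\gamma_i\gamma_j}$. Therefore
$$N\|G^{-1/2}R(x)G^{-1/2}\|\le N\operatorname{tr}(G^{-1}\Gamma)\,\|\Gamma^{-1/2}R(x)\Gamma^{-1/2}\|\le s\,\|\Gamma^{-1}U^\top xU\Gamma^{-1}\|.$$
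Now $\Gamma^{-1}U^\top=s^{-1}(\Gamma^{-1}J\Gamma^{-1})W$, and $\Gamma^{-1}J\Gamma^{-1}\preceq4KI$. The right side above is thus $\lesssim\|WxW^\top\|\lesssim\sqrt\rho\,\|Wx\|$. ∎

**Lemma 3 (Cost of Enlarged Weights).** *Let $x_t=\operatorname{tr}(G_{t-1}^{-1}\Gamma_t)$. For large $T$, we have $s_t=1\vee Nx_t$ and $\sum_{t\in\mathcal B}s_t^2\lesssim N\log T$.*

*Proof.* Lemma 2 and the choice of $G_{t_0}$ give $x_t\lesssim\sqrt\rho/n$. Since $N/n\to0$, the cap $\sqrt\rho$ in (3) has no effect. Moreover $s_tx_t\lesssim\rho/n$, so $s_tx_t\le1$ for large $T$. Hence
$$\log\det G_t-\log\det G_{t-1}\ge\log(1+s_tx_t)\ge s_tx_t/2.$$
Since $G_T\lesssim n\sqrt\rho\,I=\rho\,G_{t_0}$, summing gives $\sum s_tx_t\lesssim\log T$. Finally, $s_t^2=Ns_tx_t$ for $t\in\mathcal B$. ∎

**Lemma 4 (Calibration).** $E\sum a_t+E|S_T|_{G_T}^2+E|Q|_{G_T}^2\lesssim n$.

*Proof.* Let $\mathsf A=E\sum a_t$, which is finite because $a_t\lesssim\rho$. By Lemma 3, part 4 of Lemma 2 applies with $G=G_{t-1}$. Condition 3 then gives
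$$E_t|F_t(z_t)|_{G_{t-1}}^2\lesssim1+a_t.$$
On $\mathcal K$ we have $H^2+V^2\lesssim V$, so $|F_t(p_t)|_{G_{t-1}}^2\lesssim s_t^2$. Also $\sum s_t^2\lesssim n$, by Lemma 3 and (4).

If $G\preceq G'$, then $\|G'^{-1/2}G^{1/2}\|_{\rm op}\le1$, and hence $|\cdot|_{G'}\le|\cdot|_G$. Therefore
$$E_t|S_t|_{G_t}^2\le|S_{t-1}|_{G_{t-1}}^2+2\langle S_{t-1},F_t(q_t-p_t)\rangle_{G_{t-1}}+E_t|F_t(z_t-p_t)|_{G_{t-1}}^2.$$
The middle term is nonpositive by (3), because $q_t\in\mathcal K$. Summing gives $E|S_T|_{G_T}^2\lesssim n+\mathsf A$.

The same recursion applies to the martingale $S_T-Q=\sum F_t(z_t-q_t)$, whose middle term is zero. It follows that $E|Q|_{G_T}^2\lesssim n+\mathsf A$.

Now take the trace of the second component of $Q$, and use $\tilde V_t\succeq V_t/2$. This gives
$$\tfrac12\sum a_t\le k\sum s_t^2+\sqrt{k\rho}\,|Q|_{G_T}.$$
Thus $\mathsf A\lesssim n+\sqrt{\rho(n+\mathsf A)}$. Since $\rho\le n$, we conclude that $\mathsf A\lesssim n$. ∎

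## B Precision

### B.1 Proof of Theorem 2(a)

Let $b=\sigma^{-2}$, which lies in $[1/K,K]$ by Condition 2.

*Upper bound on the oracle.* Since $CU_t=I$, the Gauss–Markov inequality gives
$$(\Gamma_t^*)^2=b(CH_t^{-1}C^\top)^{-1}\preceq bU_t^\top H_tU_t.$$
Apply $\Lambda_t$ to the inequality $\Gamma_t\Gamma_t^*+\Gamma_t^*\Gamma_t\preceq\Gamma_t^2+(\Gamma_t^*)^2$. We obtain
$$\Gamma_t^*\preceq\Gamma_t/2+bR_t(H_t). \tag{9}$$

*Lower bound on our precision.* The inequality $(J-bB)B^{-1}(J-bB)\succeq0$ says that $\Gamma^2\succeq2bJ-b^2B$. Applying $\Lambda_t$ gives
$$\Gamma_t/2\succeq R_t(2b\hat H_t-b^2\hat V_t)-b^2\lambda_tR_t(I).$$
By the choice of $\lambda$,
$$\lambda I\preceq(1\wedge2\rho\lambda)V_+\preceq\frac{s-1}{8K^4}V_+.$$
Lemma 2 gives $R(V_+)=\Lambda(B)\preceq8K^2\Gamma$. Hence $b^2\lambda_tR_t(I)\preceq(s_t-1)\Gamma_t$, and
$$s_t\Gamma_t\succeq\Gamma_t/2+R_t(2b\hat H_t-b^2\hat V_t). \tag{10}$$

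*Calibration.* Sum (10) over $t$ and replace $(\hat H_t,\hat V_t)$ by $(\tilde H_t,\tilde V_t)$. By the last two components of $Q$, the resulting error lies between $\pm O_p(\sqrt{\rho n}/N)\,G_T$. The scalar factor is $o_p(1)$ by (4).

By (6) and the identity $bV_t=H_t$,
$$2b\tilde H_t-b^2\tilde V_t\succeq(1-3K\epsilon)\,bH_t.$$
Since $R_t$ preserves order, (9) now yields
$$n\hat\Gamma\succeq(1-3K\epsilon)\,n\Gamma^*-o_p(1)\,G_T.$$
Finally, $G_T=n\rho^{-1/2}I+n\hat\Gamma\lesssim n\hat\Gamma$, so the last term can be absorbed into the left side. ∎

### B.2 Proof of Theorem 2(b)

Expanding the square shows that
$$\|q_t-p_t\|^2\le\|q_t-\check p_t\|^2-2\langle p_t-\check p_t,q_t-p_t\rangle.$$
The inner products sum to the third component of $Q$, which is $O_p(\sqrt n)$. Together with (6) and the hypothesis, this gives
$$n^{-1}\sum\|p_t-(H_t,V_t)\|^2=o_p(1).$$

By Lemma 3, $\hat\Gamma=n^{-1}\sum\Gamma(p_t)+o(1)$. The function $\Gamma(\cdot)$ is bounded on $\mathcal K$. Because $V_t\succeq cI$, it is also uniformly continuous on a fixed neighborhood of the pairs $(H_t,V_t)$, uniformly in $C$. Hence $\hat\Gamma-\Gamma^*=o_p(1)$.

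For the default guess, split the running average of $z_j-(H,V)$ into the running averages of $z_j-q_j$ and of $q_j-(H,V)$. The squared norms of the first have total expectation $O(\log n)$. By Hardy's inequality, the squared norms of the second sum to at most $4\sum\|q_t-(H,V)\|^2=o_p(n)$. Projection onto $\mathcal K$ cannot increase the distance to $(H_t,V_t)\in\mathcal K$, which completes the proof. ∎

### B.3 Proof of Corollary 1

Let $w_t=\sqrt{\pi^{\rm sta}/\pi_t}$. Put $\mathcal I=-E[\ddot m_{\theta^*}\mid X_t,A_t]\succeq0$ and $P_t=E_t[w_t\mathcal I]$.

Let $M_T$ be the weighted criterion of ZJM and $\hat\theta_T$ its maximizer. Their Appendix B.3 shows that
$$-\ddot M_T(\hat\theta_T)=T^{-1}\sum_{t\le T}P_t+o_p(1).$$
The ratio of our volume to theirs is
$$(T/n)^{d/2}\,\big|\det(\Sigma^{-1/2}\ddot M_T(\hat\theta_T))\big|\big/|\det(\hat\Gamma C)|.$$

By a change of measure,
$$\begin{pmatrix}\Sigma/\sigma^2&P_t\\P_t&H_t\end{pmatrix}=E_t\begin{pmatrix}w_t^2\mathcal I&w_t\mathcal I\\w_t\mathcal I&\mathcal I\end{pmatrix}\succeq0.$$
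Taking the Schur complement gives
$$(\Sigma^{-1/2}P_t\Sigma^{-1/2})^2\preceq\sigma^{-2}\Sigma^{-1/2}H_t\Sigma^{-1/2}.$$
The right side equals $(\Gamma_t^*)^2$ when $C=\Sigma^{1/2}$. The matrix square root is monotone and continuous, so $\Sigma^{-1/2}P_t\Sigma^{-1/2}\preceq\Gamma_t^*+o_p(1)I$, uniformly in $t$. Theorem 2(a) then gives
$$0\preceq T^{-1}\sum_{t\le T}\Sigma^{-1/2}P_t\Sigma^{-1/2}\preceq\hat\Gamma+o_p(1)I.$$
Here $\rho$ is bounded, so $\hat\Gamma\asymp I$. Taking determinants completes the proof. ∎

## C Proof of Theorem 3

Let $x=f_\theta(1)-f_{\theta^*}(1)$. Since $\kappa\le1$, we have $|\Delta_1|\le|x|+\frac32|\Delta_2|$. Hence
$$E(f_\theta-f_{\theta^*})^2\ge(x^2+\Delta_2^2)/\rho_0\ge\|\Delta\|^2/(6\rho_0),$$
and Proposition 1(c) applies.

At $\theta^*=0$ we have $H_t=V_t=\operatorname{diag}(1-1/\rho_0,1/\rho_0)$. With $n\asymp T$ rounds, the oracle interval has length $\asymp T^{-1/2}$, and the oracle ellipse has area $\asymp\sqrt{\rho_0}/T$. When Condition 5 fails, we take $n=T$ in (1).

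**(a)** Put $u^2=\rho_0/(100T)$ and $\theta^\pm=(-\kappa u^2/2,\pm u)$. Arm 1 has mean zero under each of $0$, $\theta^+$ and $\theta^-$. The Kullback–Leibler divergence between the data laws at $0$ and at $\theta^\pm$ is therefore $Tu^2/(2\rho_0)=1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$.

Under $\theta^*=0$, a valid set thus covers the targets of all three parameters with probability at least
$$1-3\alpha-0.1-o(1)\ge0.15-o(1).$$
On that event, an interval for $\theta_1^*$ has length at least $\kappa u^2/2$. A convex region contains the triangle with these three vertices, whose area is $\kappa u^3/2$. In both cases the ratio to the oracle is at least of order $\kappa\rho_0/\sqrt T=\sqrt{\rho_0/(Tr_0^2)}$.

**(b)** Here $u\to0$, so the score covariance under the uniform policy tends to $I/2$ at all three parameters. Suppose the ZJM statistic were uniformly asymptotically normal. Then their ellipse built with $\Sigma=I/2$ would have asymptotic coverage $1-\alpha$ at these three parameters. This is all that part (a) used.

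At $\theta^*=0$, their estimator fits both sample means exactly with probability tending to one. On that event, $\det\ddot M_T(\hat\theta_T)=\bar w_1\bar w_2$, where $\bar w_a=T^{-1}\sum_{t\le T}w_t1\{A_t=a\}$.

Since $T/\rho_0\to\infty$, the law of large numbers gives $\sqrt{\rho_0}\,\bar w_1\bar w_2\to1/2$ in probability. Their ellipse therefore has area $O_p(\sqrt{\rho_0}/T)$. This contradicts (a), because $\rho_0/\sqrt T\to\infty$. ∎

## D Proof of Proposition 1

In this appendix, implicit constants depend on the constants in the proposition.

**(a)** Under $\nu$, Taylor's theorem shows that the expected excess loss is $\asymp\|\Delta\|^2$ near $\theta^*$. Well-separation, the Lipschitz bound and the boundedness of $\Theta$ extend this to all of $\Theta$. The conditional excess loss is nonnegative, so comparing $\nu_t$ with $\nu$ gives $D_t(\theta)\asymp\|\Delta\|^2$. Expanding at $\theta^*$ then gives $H_t\asymp I$.

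Scores at $\theta^*$ within a round are orthogonal, so $V_t\asymp I$. The Lipschitz bound gives $E_t(m_{\theta,t}-m_{\theta^*,t})^2\lesssim\|\Delta\|^2$. This proves Condition 2.

For $\|\Delta\|\le T^{-1/4}$, write $\psi_t(\theta)=\psi_0+\xi$, where $\psi_0=\psi_t(\theta^*)+\ddot m_{\theta^*,t}\Delta$. Taylor's theorem gives
$$E_t\|\psi_0\|^4\lesssim1,\qquad E_t\|\xi\|^2\lesssim\|\Delta\|^4\le1/T,\qquad E_t\|h_t(\theta)-h_t(\theta^*)\|^2\lesssim\|\Delta\|^2.$$
These bounds yield every part of Conditions 3 and 4 that does not involve $v_t$. They also give $E_t\psi_t(\theta)^{\otimes2}=V_t+O(\|\Delta\|)$.

For $v_t$, write $\psi=\psi_t(\theta)$ and use $\|\psi\|\le2\max(\|\psi_0\|,\|\xi\|)$. Then
$$\|\psi\|^21\{\|\psi\|^2>T\}\le\frac{16\|\psi_0\|^4}{T}+4\|\xi\|^2,\qquad \|\psi\|^41\{\|\psi\|^2\le T\}\le16\|\psi_0\|^4+4T\|\xi\|^2.$$
Their conditional expectations are $O(1/T)$ and $O(1)$, as required.

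**(b)** Let $\Phi_t=\nu_t(\phi^{\otimes2})$ and $u=\phi^\top\Delta$. Given $(X,A)$, the excess loss of one decision has mean $\asymp u^2$ and second moment $\lesssim u^2$. Hence $D_t(\theta)\asymp\|\Delta\|_{\Phi_t}^2$ and $H_t\asymp V_t\asymp\Phi_t$, which gives Condition 2.

Given $(X,A)$, the squares of the summands of $h_t(\theta)$ and $v_t(\theta)$ have expectation $\lesssim\phi^{\otimes2}$. For symmetric matrices, $(\sum_{j\le L}Z_j)^2\preceq L\sum_jZ_j^2$. This proves Condition 3 for $h_t$ and $v_t$. The matrix $\psi_t(\theta^*)^{\otimes2}$ equals $v_t(\theta^*)$ when $L=1$ and is bounded otherwise, so it satisfies Condition 3 as well.

Moving from $\theta^*$ to $\theta$ changes each score by $O(|u|)\phi$. It changes the conditional means of the summands of $h_t$ and $v_t$ by $O(|u|)\phi^{\otimes2}$. Since $|u|\lesssim\|\Delta\|$, the three matrix bounds of Condition 4 follow. Finally, for any vector $w$,
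$$|w^\top(E_t\psi_t(\theta)+H_t\Delta)|\lesssim\nu_t(|w^\top\phi|\,u^2)\lesssim\|\Delta\|\,\|w\|_{\Phi_t}\|\Delta\|_{\Phi_t}.$$

**(c)** Write $g_\theta=\nabla f_\theta$, $g=g_{\theta^*}$, $u=f_\theta-f_{\theta^*}$ and $e=Y-f_{\theta^*}$. Then $m_\theta-m_{\theta^*}=eu-u^2/2$ and $D_t=E_tu^2/2$. Letting $\Delta\to0$ in the identification bound gives $V_t\asymp H_t=E_tg^{\otimes2}\succeq I/\rho_0$. Since $|u|\lesssim\|\Delta\|$, Condition 2 follows.

Let $r$ be the minimum of $1$, $(\kappa\sqrt{\rho_0})^{-1}$ and the interior radius. Put $\zeta=\|\Delta\|/r\le1$. For any vector $w$, the following hold pointwise:
$$|w^\top(g_\theta-g)|\le\zeta\|w\|_{H_t},\qquad |u-g^\top\Delta|\le\tfrac12\zeta\|\Delta\|_{H_t}.$$
The second bound gives $D_t(\theta)\ge\|\Delta\|_{H_t}^2/8$. The first gives $\pm(E_th_t(\theta)-H_t)\preceq3\zeta H_t$. Condition 3 follows, because $h_t(\theta)^2$ and $v_t(\theta)^2$ have conditional means $\lesssim g_\theta^{\otimes2}$ given $(X,A)$.

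Next, $\psi_t(\theta)-\psi_t(\theta^*)=e(g_\theta-g)-ug_\theta$ has second-moment matrix $\lesssim\zeta^2H_t$. By Cauchy–Schwarz, $\pm(E_tv_t(\theta)-V_t)\lesssim\zeta V_t$. Finally,
$$E_t\psi_t(\theta)+H_t\Delta=-E_t\big[(u-g^\top\Delta)g_\theta+(g^\top\Delta)(g_\theta-g)\big].$$
Its inner product with $w$ is $O(\zeta\|w\|_{H_t}\|\Delta\|_{H_t})$, which completes Condition 4. ∎
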